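# When Should a Pendulum Leave Its Plane? A Long-Horizon Second-Order Herglotz Problem on Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fully actuated pendulum on the sphere $S^n$ is to be steered in time $T$ between two states tangent to one vertical great circle. The cost is a second-order Herglotz action: half the squared applied force, plus an action-dependent term of order $1/T$. We prove that, as $T\to\infty$, leaving the circle lowers the leading term of the optimal cost if and only if the separatrix of the simple pendulum strictly separates the two states. In that case no planar trajectory is optimal for large $T$. The same criterion holds without the action-dependent term in a medium with resistance of order $1/T$, for a pendulum that starts at rest at its lowest point.

## 1. Introduction

In the variational principle of Herglotz [10], the action is the final value of the solution of a differential equation, so the Lagrangian may depend on the action itself. Machado, Abrunheiro and Martins [13] posed the second-order version of this problem on $S^n$ and derived its necessary conditions. They end with two separate examples: the Riemannian cubics [14] on $S^n$, and the simple pendulum on $S^1$.

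These examples combine naturally. A cubic is a critical curve for the integral of the squared force acting on a free particle, and the same cost makes sense for a pendulum. Since $S^1\subset S^n$, planar boundary conditions then define a problem in every dimension. Does the minimum depend on $n$? The necessary conditions cannot tell, because by symmetry every planar extremal is also an extremal on $S^n$.

For long horizons, problems of this kind are studied by averaging. In orbital transfer this produces a Riemannian metric on the space of orbits, as shown by Edelbaum [7] and by Bonnard and Caillau [3]; see also [4]. General approximation theorems are due to Bombrun and Pomet [2] and to Gaitsgory and Rossomakhine [9]. With one degree of freedom the space of orbits is a graph, familiar from the theory of random perturbations [8, 17].

For the simple pendulum, Åström and Furuta [1] studied energy control and Ovseevich [15] studied minimum-time damping by a small torque. The spherical pendulum can be swung up by feedback on its first integrals [16], and optimal manoeuvres of spatial pendula have been computed numerically [12]. We know of no earlier result that compares the planar optimum with the spatial one.

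We make this comparison at leading order as $T\to\infty$, for all planar boundary states. The planar value is the one that averaging predicts. The new part is the criterion for a spatial gain, and it rests on three facts.

- The roots of the cubic that governs the height of the pendulum give sharp lower bounds in every dimension, on either side of the separatrix.
- On $S^2$ the separatrix lies over an isolated critical value of the energy–momentum map, the one responsible for monodromy [5, 6]. Going around this value is strictly cheaper than going through it.
- On $S^2$ the plane of a rotation can be turned at negligible cost.

Section 2 collects facts about free motions, and Section 3 states the problems and the theorems. Lower bounds are proved in Section 4 and controls are constructed in Section 5. Section 6 completes the proofs, and Section 7 gives examples.

## 2. Preliminaries on the Pendulum on $S^n$

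Mass, length and gravity are equal to $1$. Let $e$ be the downward unit vector, and fix great spheres with $e\in S^1\subset S^2\subset\cdots$. A *state* is a point $y=(x,v)\in TS^n$, and its height is $\zeta=1-\langle x,e\rangle$. The letter $C$ denotes positive constants that may change from line to line.

A curve with covariant acceleration $\omega=\ddot x-\langle\ddot x,x\rangle x$ requires the force
$$u=\omega-e+\langle e,x\rangle x .$$
Curves with $u=0$ are *free motions*. Let $\varphi_t$ be their flow and $\mathcal X$ its generator. Along any curve,
$$\frac{d}{dt}f=\mathcal Xf+\langle u,\partial_vf\rangle,\qquad f\in C^1(TS^n),\tag{1}$$
where $\partial_v$ is the gradient in $T_xS^n$.

The energy and the squared angular momentum about the vertical,
$$E=\tfrac12|v|^2+\zeta,\qquad J=\zeta(2-\zeta)|v|^2-\langle v,e\rangle^2\ge0,$$
are first integrals. They satisfy
$$\partial_vE=v,\qquad\langle v,\partial_vJ\rangle=2J,\qquad|\partial_vJ|^2=4\zeta(2-\zeta)J.\tag{2}$$
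Along a free motion, $\dot\zeta^2=P(\zeta)$ and $\ddot\zeta=\frac12P'(\zeta)$, where
$$P(\zeta)=2\zeta(2-\zeta)(E-\zeta)-J=2(\zeta-a)(\zeta-b)(\zeta-c).$$
Since $P(0)=P(2)=P(E)=-J$, the roots satisfy
$$0\le a\le\zeta\le b\le\min(E,2)\le\max(E,2)\le c.$$
Also $a<1$, because $a=0$ when $J=0$, and $P'<0$ for $1\le\zeta<\min(E,2)$. The roots are continuous first integrals, and they are smooth wherever they are simple.

A state is *regular* if $a<b<c$. The other states are of three kinds:

- rest at $e$;
- the states with $(E,J)=(2,0)$, for which $\zeta(t)\to2$;
- the *conical* states, with $0<a=b<1$, for which $P'(b)=0$ gives
$$2E=4b+\frac{b^2}{1-b}.\tag{3}$$

A bar denotes the time average along a free motion. On a regular motion $\zeta$ has a period $\tau$. The substitution $c-\zeta=(c-b)\cos^2\phi+(c-a)\sin^2\phi$ gives
$$\tau=2\sqrt2\int_0^{\pi/2}\frac{d\phi}{\sqrt{c-\zeta}},\qquad\tau\,(c-\bar\zeta)=2\sqrt2\int_0^{\pi/2}\sqrt{c-\zeta}\,d\phi.\tag{4}$$
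We have $c-a\ge1$ and $c-b\ge|E-2|$. Hence, for bounded energy,
$$\tau\le C\bigl(1+\bigl|\log|E-2|\bigr|\bigr),\qquad C^{-1}\le\tau\,(c-\bar\zeta)\le C.\tag{5}$$
Formula (4) also shows that $\partial_E\tau\ne0$ on regular motions with $J=0$.

Put $K(E,J)=\overline{|v|^2}=2(E-\bar\zeta)$. As $(E,J)\to(2,0)$ we have $\tau\to\infty$, so $K\le2(c-\bar\zeta)\to0$. In terms of the complete elliptic integrals $\mathbf K,\mathbf E$ with parameter $m$, the function $K_0(E)=K(E,0)$ is
$$K_0=4\Bigl(\frac{\mathbf E}{\mathbf K}-1+m\Bigr)\ \text{ for } m=\frac E2<1,\qquad K_0=2E\,\frac{\mathbf E}{\mathbf K}\ \text{ for } m=\frac2E<1.$$
For $J=0$ and $E<2$, the density of $\zeta$ is symmetric about $E/2$ apart from the increasing factor $(2-\zeta)^{-1/2}$. Therefore
$$E\sqrt{1-E/2}\le K_0(E)\le E,\qquad0\le E\le2.\tag{6}$$
At $E=2$ the function $K_0$ vanishes only logarithmically. So
$$\Lambda(E)=\int_0^E\frac{dr}{\sqrt{K_0(r)}}$$
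is finite for all $E\ge 0$.

We shall use the following form of the classical Picard–Fuchs relations.

**Lemma 2.1.** *Let $r_1,r_2,r_3$ be distinct reals, $Y^2=\prod_i(\eta-r_i)$ and $\Delta_i=\prod_{k\ne i}(r_i-r_k)$. Let $M$ be the mean of $\eta$ between two adjacent roots with respect to $d\eta/|Y|$. Then*
$$\frac{\partial M}{\partial r_i}=\frac12\Bigl(1-\frac{(M-r_i)^2}{\Delta_i}\Bigr).$$

*Proof.* Write $[f]=\oint f\,Y^{-1}d\eta\big/\oint Y^{-1}d\eta$, where the contour surrounds the interval. Then $M=[\eta]$, and differentiating under the integral gives $\partial M/\partial r_i=\frac12[(\eta-M)/(\eta-r_i)]$. The identity
$$\frac d{d\eta}\,\frac Y{\eta-r_i}=\frac1{2Y}\Bigl(\eta-r_i-\frac{\Delta_i}{\eta-r_i}\Bigr)$$
gives $[1/(\eta-r_i)]=(M-r_i)/\Delta_i$, and the formula follows. ∎

## 3. The Second-Order Herglotz Problem for the Pendulum

Fix states $y_0,y_1\in TS^1$ with energies $E_0,E_1$, a number $z_0$, and a function $F\in C^1(\mathbb R)$ with bounded derivative. A curve $x\in H^2([0,T],S^n)$ is *admissible* if its initial state is $y_0$ and its final state is $y_1$. By density, restricting to $C^4$ curves as in [13] changes none of the infima below.

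> **Problem $(\mathcal P_n)$:** Minimize $z(T)$ over admissible curves in $S^n$, where
> $$\dot z=\tfrac12|u|^2+\tfrac1TF(z),\qquad z(0)=z_0.$$

Let $Z$ solve $Z'=F(Z)$ with $Z(0)=z_0$, and put
$$w(s)=\exp\int_s^1F'(Z(r))\,dr,\qquad W=\int_0^1\frac{ds}{w(s)},\qquad\mathcal C_n(T)=T\bigl(\inf z(T)-Z(1)\bigr).$$

The complement of the separatrix $\{E=2\}$ in $TS^1$ has three components: the region $E<2$, and the rotations in each of the two senses. We call $y_0,y_1$ *separated* if they lie in two different components. Define
$$\mathsf d=\begin{cases}\Lambda(E_0)+\Lambda(E_1)-2\Lambda(2)&\text{if $y_0,y_1$ are rotations in opposite senses},\\ |\Lambda(E_1)-\Lambda(E_0)|&\text{otherwise}.\end{cases}$$

**Theorem 3.1.** *As $T\to\infty$, $\mathcal C_1(T)\to\mathsf d^2/(2W)$. For every $n\ge2$ the following hold.*

1. *If $y_0,y_1$ are not separated, then $\mathcal C_n(T)\to\mathsf d^2/(2W)$.*
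2. *If $(E_0-2)(E_1-2)<0$, then $\limsup\mathcal C_n(T)<\mathsf d^2/(2W)$.*
3. *If $y_0,y_1$ are rotations in opposite senses, then*
$$\mathcal C_n(T)\to\frac{(\Lambda(E_1)-\Lambda(E_0))^2}{2W}<\frac{\mathsf d^2}{2W}.$$

In a medium with resistance $\alpha$, the required force is $u+\alpha\dot x$. This is the left-hand side of the pendulum equation in [13, §5.2]. We take $\alpha=\beta/T$ with $\beta>0$ fixed.

> **Problem $(\mathcal P_n^\beta)$:** Minimize $z(T)$ over admissible curves in $S^n$, where
> $$\dot z=\tfrac12\bigl|u+\tfrac\beta T\dot x\bigr|^2,\qquad z(0)=0.$$

Put $\mathcal C_n^\beta(T)=T\inf z(T)$.

**Theorem 3.2.** *Let $y_0=(e,0)$ and $E_1>0$. Let $h>0$ be the unique number with*
$$\int_0^{E_1}\frac{dE}{\sqrt{K_0(h+\beta^2K_0)}}=1.$$
*Then, as $T\to\infty$,*
$$\mathcal C_1^\beta(T)\to\beta E_1-\frac h2+\int_0^{E_1}\sqrt{\beta^2+h/K_0}\;dE.$$
*For $n\ge2$, $\mathcal C_n^\beta(T)$ has the same limit if $E_1\le2$, and a strictly smaller upper limit if $E_1>2$.*

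The number $h$ exists because the first integral decreases continuously from $\infty$ to $0$ as $h$ increases, by (6).

Both problems reduce to the functional
$$\mathcal A_T(x)=\frac12\int_0^T\Bigl(Tw(t/T)\,|u|^2+\frac{\beta^2|\dot x|^2}{Tw(t/T)}\Bigr)dt.$$
For $(\mathcal P_n^\beta)$ take $w=W=1$. Since $\dot E=\langle u,\dot x\rangle$,
$$Tz(T)=\mathcal A_T(x)+\beta(E_1-E_0).\tag{7}$$

For $(\mathcal P_n)$ take $\beta=0$. The function $\hat z=z-Z(t/T)$ vanishes at $0$ and solves
$$\frac{d\hat z}{dt}=\tfrac12|u|^2+\frac{\hat z}T\int_0^1F'\bigl(Z(t/T)+r\hat z\bigr)\,dr.$$
As $F'$ is bounded, the quantities $T\hat z(T)$, $\mathcal A_T$ and $T\int|u|^2$ are uniformly comparable. When they are bounded, $\hat z=O(1/T)$, and the integrating factor of this equation converges uniformly to $w$. Thus
$$T\bigl(z(T)-Z(1)\bigr)=\mathcal A_T(x)+o(1),\tag{8}$$
uniformly over curves with bounded $\mathcal A_T$.

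## 4. Lower Bounds by a Variational Approach

Fix $h>0$. A first integral $S\in C^1(TS^n)$ is a *subsolution* if
$$\overline{|\partial_vS|^2}\le h+\beta^2K\tag{9}$$
along every free motion. The next lemma is a standard argument with occupation measures; compare [9].

**Lemma 4.1.** *Let $S$ be a subsolution, and let $x^T$ be admissible curves, with $T\to\infty$ along a sequence. Then*
$$\liminf\mathcal A_T(x^T)\ge|S(y_1)-S(y_0)|-hW/2.$$
*If $\max_tJ\to0$ along these curves, it is enough that (9) hold where $J=0$.*

*Proof.* Passing to a subsequence, we may assume that $\mathcal A_T(x^T)$ has a finite limit. Then $\int|u|$ is bounded, by the Cauchy–Schwarz inequality. Since $|\frac d{dt}\sqrt{2E+1}|\le|u|$, the states remain in a compact set.

Let $\nu_T$ be the image in $TS^n$ of the probability measure $dt/(TWw(t/T))$, and let $\nu$ be a weak limit along a further subsequence. By (1) and an integration by parts, $\int\mathcal Xf\,d\nu_T=O(1/T)$ for every $f\in C^1$. Hence $\nu$ is invariant under $\varphi_t$. Averaging in time and using (9), we get
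$$\int\bigl(|\partial_vS|^2-\beta^2|v|^2\bigr)\,d\nu\le h.$$
If $\max_tJ\to0$, then $\nu$ is supported in $\{J=0\}$, and (9) is used only there.

Finally, $\frac12Tw|u|^2\ge\pm\langle u,\partial_vS\rangle-|\partial_vS|^2/(2Tw)$. Integrating and using (1) gives
$$\mathcal A_T(x^T)\ge|S(y_1)-S(y_0)|-\frac W2\int\bigl(|\partial_vS|^2-\beta^2|v|^2\bigr)\,d\nu_T.\qquad∎$$

Functions of the energy give sharp bounds on $S^1$. They fail to do so on $S^n$, because $K$ increases with $J$, as (15) below shows. The roots $b$ and $c$ are the right substitutes. On $TS^1$, the first equals $E$ below the separatrix and the second equals $E$ above it.

**Proposition 4.2.** *Let $\rho=b$ on a regular motion with $b<2$, or let $\rho=c$ on any free motion with $c>2$. Then*
$$|\partial_v\rho|\le|v|\qquad\text{and}\qquad\overline{|\partial_v\rho|^2}\le K_0(\rho).$$

*Proof.* Put
$$k=\rho-1,\quad R=\rho(2-\rho),\quad\varepsilon=\frac J{R^2},\quad D=1+k\varepsilon,\quad\eta=\frac{\rho-\zeta}D,\quad\ell(\eta)=R+2k\eta.$$
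The equation $P(\rho)=0$ reads $E=\rho+J/(2R)$. Also $P'(\rho)=-2RD$, so $D>0$ in both cases.

Differentiating the relation for $E$ gives $D\,\partial_v\rho=v-\partial_vJ/(2R)$. Using (2) and $\zeta(2-\zeta)=R+2kD\eta-D^2\eta^2$, we find
$$|\partial_v\rho|^2=\eta(2-\varepsilon\eta),\qquad|v|^2=2\eta+\varepsilon\ell(\eta),\qquad\dot\eta^2=\eta\,Q_\varepsilon(\eta),\tag{10}$$
where
$$Q_\varepsilon(\eta)=(2-\varepsilon\eta)\ell(\eta)-2\eta^2.$$
Whenever $\eta>0$ along the motion, (10) gives $2-\varepsilon\eta\ge0$ and $Q_\varepsilon(\eta)\ge0$, and hence $\ell(\eta)>0$. So $|\partial_v\rho|^2\le2\eta\le|v|^2$, which is the first claim.

The second claim is an equality if $J=0$. Otherwise write $\varepsilon_*=J/R^2$, keep $\rho$ fixed, and let $\varepsilon$ vary in $[0,\varepsilon_*)$.

The quadratic $Q_\varepsilon$ has leading coefficient $-2D<0$. Since $\partial_\varepsilon Q_\varepsilon=-\eta\ell(\eta)$, it is positive at the positive values that $\eta$ takes along the motion. So it has simple roots $q<p$, with $pq=-R/D\ne0$. At $\varepsilon=0$ these are $q=\rho-2$ and $p=\rho$. At either root $(2-\varepsilon\eta)\ell(\eta)=2\eta^2>0$, so by continuity $\ell(p),\ell(q)>0$. Implicit differentiation gives
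$$p'=-\frac{p\,\ell(p)}{2D(p-q)},\qquad q'=\frac{q\,\ell(q)}{2D(p-q)}.$$

Let $M(\varepsilon)$ be the mean of $\eta$ on $[\max(q,0),p]$ with respect to $d\eta/\sqrt{\eta Q_\varepsilon}$. Then $2M(0)=K_0(\rho)$. Also $M(\varepsilon)\to\bar\eta$ as $\varepsilon\to\varepsilon_*$, including when $p$ and $q$ merge in the limit. Lemma 2.1 yields
$$M'=\frac{\ell(p)N_p+\ell(q)N_q}{4D(p-q)^2},\qquad N_r=M^2-2Mr+pq.$$
We claim that $M'\le M^2/2$.

*Case $\rho=c$.* Here $0<q<M<p$, and $\ell(p)>\ell(q)$ because $k>0$. Moreover
$$N_p=(M-p)(M-q)-M(p-q)<0,\qquad N_p+N_q=2(M-p)(M-q)<0.$$
The numerator of $M'$ is at most $\ell(q)(N_p+N_q)$, so $M'<0$.

*Case $\rho=b$.* Here $q<0<p$. The density is symmetric about $p/2$ apart from the decreasing factor $(\eta-q)^{-1/2}$, so $M\le p/2$. It follows that $N_p<0$ and $N_q=M^2+q(p-2M)\le M^2$. Since $\ell(q)=2q^2/(2+\varepsilon|q|)$ and $|q|<p-q$,
$$M'\le\frac{M^2}{2D(2+\varepsilon|q|)}.$$
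The root $p$ decreases from $\rho$, so $D|q|=R/p\ge2-\rho=1-k$. Therefore
$$D(2+\varepsilon|q|)\ge2D+\varepsilon(1-k)=D+1+\varepsilon>1,$$
and the claim follows.

Integrating $(1/M)'\ge-\frac12$ gives
$$M(0)\ge\frac{\bar\eta}{1+\varepsilon_*\bar\eta/2}\ge\bar\eta-\tfrac12\varepsilon_*\bar\eta^{\,2}.$$
By (10) and $\overline{\eta^2}\ge\bar\eta^{\,2}$, we conclude that $\overline{|\partial_v\rho|^2}=2\bar\eta-\varepsilon_*\overline{\eta^2}\le2M(0)=K_0(\rho)$. ∎

Put $\Sigma(E)=\int_0^E\sqrt{\beta^2+h/K_0(r)}\,dr$.

**Proposition 4.3.** *For admissible curves $x^T$ in $S^n$, the inequality*
$$\liminf\mathcal A_T(x^T)\ge|\Sigma(E_1)-\Sigma(E_0)|-hW/2\tag{11}$$
*holds in each of the following cases:*

1. *$\max_tJ\to0$, which is automatic if $n=1$;*
2. *$E_0,E_1\ge2$;*
3. *$E_0,E_1\le2$.*

*If $n=1$ and $y_0,y_1$ are rotations in opposite senses, the first term on the right can be replaced by $\Sigma(E_0)+\Sigma(E_1)-2\Sigma(2)$.*

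*Proof.* Let $\psi$ be continuous, with $0\le\psi\le1$ and compact support in $(0,2)\cup(2,\infty)$. Put $\Psi(E)=\int_0^E\psi\,d\Sigma$. In each case we apply Lemma 4.1 and then let $\psi$ increase to $1$ on the intervals used.

In case 1 take $S=\Psi(E)$, which satisfies (9) where $J=0$. For opposite rotations on $S^1$, support $\psi$ in $(2,\infty)$ and multiply $\Psi(E)$ by the sign of the angular velocity.

In the other cases we use the following consequence of Proposition 4.2:
$$\overline{|\partial_v\Psi(\rho)|^2}\le\Bigl(\beta^2+\frac h{K_0(\rho)}\Bigr)\overline{|\partial_v\rho|^2}\le\beta^2K+h.$$
In case 2, support $\psi$ in $(2,\infty)$. Then $\Psi(c)$ is $C^1$ and is a subsolution.

In case 3, support $\psi$ in $(0,2)$. The function $S_1=\Psi(b)$ is continuous, and away from the conical states it is $C^1$ and satisfies (9). Near the conical states we replace it by another subsolution. For $\delta>0$ put
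$$\Gamma(r)=\int_0^r\sqrt{h+\beta^2s^2}\,ds,\qquad S_2=\Gamma\bigl(\sqrt{2E+\delta}\bigr)+2\delta.$$
Since $|v|^2\le2E$, we have $|\partial_vS_2|^2\le h+\beta^2|v|^2$.

By (6), $K_0\le\Lambda^2$ on $[0,2]$, so $\Sigma(b)=\int_0^b\sqrt{h+\beta^2K_0}\,d\Lambda\le\Gamma(\Lambda(b))$. At a conical state, (6) and (3) give
$$\Lambda(b)^2\le\frac{4b}{\sqrt{1-b/2}}\le2b\Bigl(1+\frac1{1-b/2}\Bigr)=4b+\frac{b^2}{1-b/2}\le2E.$$
Hence $S_2\ge S_1+2\delta$ at every conical state.

Choose $g\in C^1(\mathbb R)$ with $|g'|\le1$ and $g(r)=|r|$ for $|r|\ge\delta$. Set
$$S=\tfrac12\bigl(S_1+S_2+g(S_1-S_2)\bigr).$$
Near the conical states $S=S_2$, so $S$ is $C^1$. Elsewhere $\partial_vS$ is a convex combination of $\partial_vS_1$ and $\partial_vS_2$, with coefficients that are constant along free motions. Thus $S$ is a subsolution.

At $y_i$ we have $b=E_i$, and $\Gamma(\sqrt{2E_i})\le\Sigma(E_i)$ by (6). Therefore $S(y_i)\to\Sigma(E_i)$ as $\delta\to0$ and $\psi\to1$, which proves (11). ∎

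## 5. Upper Bounds from an Optimal Control Viewpoint

It suffices to work on $S^2$. Take $e=(0,0,1)$ and $S^1=\{x_2=0\}$. Put $\xi=(-x_2,x_1,0)$ and $j=\langle v,\xi\rangle$, so that $J=j^2$. We say that a state lies *over* its value $(E,j)$.

The Gram matrix of $\partial_vE=v$ and $\partial_vj=\xi$ has determinant $\dot\zeta^2$. Hence the values of regular states form an open set $\mathcal R$, and on $\mathcal R$ the averaged Gram matrix
$$G=\begin{pmatrix}K&j\\ j&B\end{pmatrix},\qquad B=\overline{\zeta(2-\zeta)},$$
is positive definite.

A *route* is a continuous path $\gamma=(E,j):[0,W]\to\mathcal R\cup\{(0,0),(2,0)\}$ from $(E_0,0)$ to $(E_1,0)$ with three properties. It leaves $\mathcal R$ at only finitely many parameters, called *exceptional*. It is $C^1$ away from them. It has $j=0$ near them. Its action is
$$A(\gamma)=\frac12\int_0^W\bigl(\langle G^{-1}\gamma',\gamma'\rangle+\beta^2K\bigr)\,d\sigma.$$

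**Proposition 5.1.** *For a route $\gamma$, we have $\limsup_{T\to\infty}\inf\mathcal A_T\le A(\gamma)$ in each of the following cases:*

1. *$n=1$ and $j\equiv0$, provided that $\gamma$ meets $(2,0)$ when $y_0,y_1$ are rotations in opposite senses;*
2. *$n\ge2$ and $\gamma$ meets the half-line $\{E>2,\ j=0\}$.*

The proof uses three lemmas and two observations. First, reversing time preserves $|u|$. Second, for states in a compact set and small $\varepsilon$:

> **(L)** If $y'$ is within $\varepsilon$ of $\varphi_1y$, then $y$ can be joined to $y'$ in unit time with $|u|\le C\varepsilon$. If both states lie in $TS^1$, the curve can be taken in $S^1$.

To see this, add to the free motion the cubic polynomial in $\mathbb R^3$ that corrects its boundary values, and project radially onto the sphere.

**Lemma 5.2.** *Let $\gamma:[s_0,s_1]\to\mathcal R$ be $C^1$. From every state over $\gamma(s_0)$ there is a curve of duration $(s_1-s_0)T+O(1)$ that ends over $\gamma(s_1)$. In the variable $s=s_0+t/T$ it satisfies*
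$$T|u|^2dt\rightharpoonup\langle G^{-1}\gamma',\gamma'\rangle\,ds,\qquad T^{-1}|\dot x|^2dt\rightharpoonup K\,ds$$
*as measures, uniformly in the initial state. If $j\equiv0$ and the initial state is in $TS^1$, the curve lies in $S^1$.*

*Proof.* Suppose the state at time $t$ lies over $\gamma(s)$, with $s<s_1$. Apply the feedback $u=\lambda_1v+\lambda_2\xi$ for the time $\tau=\tau(\gamma(s))$. By (1), the increment of $(E,j)$ is a smooth function of $\lambda$ and of the state. It vanishes at $\lambda=0$, with derivative $\tau G$.

The states over $\gamma$ form a compact set. So the inverse function theorem gives $\lambda=O(1/T)$ for which the step ends exactly over $\gamma(\min(s+\tau/T,s_1))$. Except in the last step, $T\lambda=G^{-1}\gamma'(s)+o(1)$. The step therefore contributes
$$\frac\tau T\bigl(\langle G^{-1}\gamma',\gamma'\rangle+o(1)\bigr)\qquad\text{and}\qquad\frac\tau T\bigl(K+o(1)\bigr)$$
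to the two measures. These are the terms of Riemann sums, and the last step contributes $O(1/T)$. On $S^1$, use $\lambda_2=0$ and solve only for the energy. ∎

**Lemma 5.3.** *For every $\mu>0$ there is $\delta>0$ with the following property. For large $T$, any two states of $TS^1$ with energies within $\delta$ of the same $E_*\in\{0,2\}$ can be joined in $S^1$ in time at most $\mu T$, with $\int|u|^2\le\mu/T$.*

*Proof.* Call $(e,v)\in TS^1$ a *station* if $|v|=\sqrt{2E_*}+(i+\frac12)/T$ for an integer $i$. We consider only stations with $|i+\frac12|/T\le r:=2\sqrt\delta$.

A station returns to itself after a time greater than $1$ and, by (5), at most $C\log(T/|i+\frac12|)$. Applying (L) in the last unit of this time, we reach an adjacent station with $\int|u|^2\le C/T^2$. A station with $E<2$ reverses its velocity freely after half a swing. Summing over $i$, any two stations can be joined in time at most $CTr|\log r|$, with $\int|u|^2\le Cr/T$.

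Now take any state with $|E-E_*|\le\delta$. If $|E-2|<T^{-2}$, first use (L) to raise the speed by $2/T$, so that $|E-2|\ge T^{-2}$. By (5), the free motion then passes through $e$ at a time in $[1,C\log T]$, and (L) brings it to a station. This costs $O(T^{-2})$. By time reversal, every such state can also be reached from a station. It remains to choose $\delta$ small. ∎

**Lemma 5.4.** *Let $y,y'$ either lie on one nonconstant periodic orbit in $TS^1$, or lie in $TS^2$ over one value $(E,0)$ with $E>2$. Then they can be joined, in $S^1$ or $S^2$ respectively, in any prescribed time $t\ge t_0(E)$, with $\int|u|^2\le C(E)/t^2$.*

*Proof.* We treat $S^2$ first. For $\gamma=(E,j)$ near the given value $\gamma_*$, put
$$y_\gamma=\Bigl((1,0,0),\ \bigl(0,\,j,\,-\sqrt{2E-2-j^2}\bigr)\Bigr).$$
Then $\varphi_{\tau}y_\gamma=\mathrm{Rot}_{\Theta}\,y_\gamma$. Here $\mathrm{Rot}$ denotes rotation about the vertical, and $\tau,\Theta$ are smooth in $\gamma$, with $\Theta(E,0)=0$.

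We check that $(\tau,\Theta)$ is a local diffeomorphism at $\gamma_*$. This is the nondegeneracy condition studied by Horozov [11]. Since $\partial_E\tau\ne0$ and $\partial_E\Theta=0$ there, we need $\partial_j\Theta\ne0$.

For $j=0$ write $x=(\sin\theta,0,\cos\theta)$, with $\dot\theta=\sqrt{2(E-1+\cos\theta)}$. The variation $f=\partial_jx_2|_{j=0}$ satisfies $\dot f\sin\theta-f\dot\theta\cos\theta=1$ and $f(0)=0$. Hence
$$f=-\frac{\cos\theta}{\dot\theta}+\sin\theta\int_{\pi/2}^\theta\frac{\cos\theta}{\dot\theta^3}\,d\theta$$
near $t=0$, and for all $t$ by analyticity. Therefore $\partial_j\Theta=f(\tau)=\int_0^{2\pi}\dot\theta^{-3}\cos\theta\,d\theta$. This is negative, because $\dot\theta$ increases with $\cos\theta$.

Write $\varphi_1y=\varphi_r\mathrm{Rot}_\alpha\,y_{\gamma_*}$ and $\varphi_{-1}y'=\varphi_{r'}\mathrm{Rot}_{\alpha'}\,y_{\gamma_*}$, with $r,r'\in[0,\tau]$. Let $N=\lfloor t/\tau(\gamma_*)\rfloor$. For large $t$ there is $\gamma=\gamma_*+O(1/t)$ with
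$$N\tau(\gamma)=t-2+r-r',\qquad N\Theta(\gamma)\equiv\alpha'-\alpha\pmod{2\pi}.$$
The free flow takes $\varphi_r\mathrm{Rot}_\alpha\,y_\gamma$ to $\varphi_{r'}\mathrm{Rot}_{\alpha'}\,y_\gamma$ in time $t-2$. Applying (L) at both ends gives the required curve.

On $S^1$ the same argument applies without rotations. One starts from states at $e$ and uses the full period, whose derivative in $E$ is nonzero. ∎

*Proof of Proposition 5.1.* We may assume $A(\gamma)<\infty$. Reparametrize $\gamma$ by $s\in[0,1]$, with $d\sigma=ds/w(s)$. Then
$$A(\gamma)=\frac12\int_0^1\Bigl(w\,\langle G^{-1}\gamma_s,\gamma_s\rangle+\frac{\beta^2K}w\Bigr)ds.$$
Choose a non-exceptional parameter $s_*$. In case 2, choose it so that $\gamma(s_*)$ lies on the half-line.

Let $N$ be the number of exceptional parameters, and fix a small $\mu>0$. Around each exceptional parameter delete an interval of length at most $\mu$ that avoids $s_*$. Take it so short that $j=0$ on it and Lemma 5.3 applies to its energies.

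Follow the remaining arcs by Lemma 5.2, with their durations multiplied by $1-(N+2)\mu$. Bridge each deleted interval by Lemma 5.3, on a vertical great circle tangent to the current state. Do this forwards in time from $y_0$ and backwards in time from $y_1$, stopping over $\gamma(s_*)$ on both sides. For large $T$, the unused time lies between $\mu T$ and $C\mu T$.

In case 1 the two states obtained can be placed on the same periodic orbit. This is automatic if $E(s_*)<2$. If $E(s_*)>2$, Lemma 5.3 lets us choose the sense of rotation at any visit to $(2,0)$. If there is no such visit, the senses agree by hypothesis.

In both cases Lemma 5.4 now fills the unused time exactly, with $T\int|u|^2\to0$. The speeds are bounded, and $w$ is positive and Lipschitz. So the resulting admissible curve has
$$\mathcal A_T\le(1+C\mu)A(\gamma)+C\mu+o(1).$$
Let $T\to\infty$ and then $\mu\to0$. ∎

## 6. Avoiding the Separatrix and Proofs of the Theorems

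**Proposition 6.1.** *Let $E_0<2<E_1$ and $h>0$. Let $\gamma_0=(E,0)$ be a route that satisfies*
$$E'=\sqrt{K_0(E)\bigl(h+\beta^2K_0(E)\bigr)}\tag{12}$$
*away from its exceptional parameters. Then some route has smaller action.*

*Proof.* Near $(2,0)$, the root $a$ is close to $0$ and $b$ is close to $2$, while $b=c$ only at $(2,0)$ itself. So a punctured neighbourhood $U$ of $(2,0)$ lies in $\mathcal R$. We shrink $U$ so that
$$\beta^2K\le h/2,\qquad G\ge(C\tau)^{-1}I\qquad\text{on }U.\tag{13}$$
The first bound holds because $K\to0$. For the second, note that each period includes a time at least $1/C$ during which $\frac12\le\zeta\le\frac32$. During that time the Gram matrix has bounded trace and determinant $P(\zeta)\ge1/C$.

Let $\chi$ be a smooth cutoff, equal to $1$ near $2$ and with small support in $(E_0,E_1)$. For small $\delta>0$ put
$$\gamma_\delta=(E,\ \delta\chi(E)).$$
This is a route: it is $C^1$ where $E=2$, because $E'\to0$ there. We have
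$$\langle G^{-1}\gamma_\delta',\gamma_\delta'\rangle=\frac{E'^2}K+\frac{(j'-jE'/K)^2}{B-j^2/K}.\tag{14}$$
By (13), the last term is at most $C\delta^2\tau^3E'^2$. The function $E'$ is bounded, and (5) bounds $\tau^3$ by an integrable function of $E$. So this term contributes $O(\delta^2)$ to the action.

To estimate the remaining terms, let $r_1,r_2,r_3$ be the roots $a,b,c$. At fixed $E$ we have $\partial_Jr_i=1/(2\Delta_i)$, and $\sum_i1/\Delta_i=0$. Lemma 2.1 gives
$$\partial_JK=\frac12\sum_{i=1}^3\frac{(\bar\zeta-r_i)^2}{\Delta_i^2}\ \ge\ \frac{(c-\bar\zeta)^2}{2(c-a)^2(c-b)^2}.\tag{15}$$
In particular $K\ge K_0$. By (12) and (13),
$$\frac{E'^2}K-\frac{E'^2}{K_0}+\beta^2(K-K_0)=-(K-K_0)\,\frac{h-\beta^2(K-K_0)}K\le-\frac{K-K_0}C.$$

Now let $2+\delta\le E\le2+2\delta$ and $0\le J\le\delta^2$. The roots $\rho=b,c$ satisfy $(\rho-2)(\rho-E)=J/(2\rho)\le\delta^2$, so $c-b\le4\delta$. By (5) and (15),
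$$\partial_JK\ge\frac1{C\delta^2\log^2\delta}.$$
Integrating in $J$ gives $K(E,\delta^2)-K_0(E)\ge1/(C\log^2\delta)$. The route spends a parameter interval of length at least $\delta/C$ at these energies. Consequently
$$A(\gamma_\delta)-A(\gamma_0)\le C\delta^2-\frac\delta{C\log^2\delta},$$
which is negative for small $\delta$. ∎

*Proof of Theorem 3.1.* Here $\beta=0$ and $\Sigma=\sqrt h\,\Lambda$. By (8) it suffices to study $\inf\mathcal A_T$, which is nonnegative and nonincreasing in $n$.

Suppose first that $\mathsf d=0$, so that the states are not separated. The routes with $j=0$ and $\Lambda(E(\sigma))=\Lambda(E_0)+\mu\sigma(W-\sigma)$ have action $O(\mu^2)$. By Proposition 5.1, all the limits are $0$.

Now let $\mathsf d>0$ and $h=\mathsf d^2/W^2$. Let $\gamma_0$ be the route with $j=0$ along which $\Lambda(E)$ moves at constant speed $\mathsf d/W$. It goes from $E_0$ to $E_1$ monotonically, except for opposite rotations, where it descends to $2$ and then rises. Its action is $\mathsf d^2/(2W)$, which equals $\sqrt h\,\mathsf d-hW/2$. Propositions 4.3 and 5.1 give the limit for $n=1$.

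If the states are not separated, then both energies are at most $2$ or both are at least $2$, and $\mathsf d=|\Lambda(E_1)-\Lambda(E_0)|$. So (11) holds in every dimension, which proves assertion 1.

If $E_0<2<E_1$, then $\gamma_0$ satisfies (12). Proposition 6.1 gives a cheaper route, and it ends on the half-line $\{E>2,\ j=0\}$. Case 2 of Proposition 5.1 then proves assertion 2. If $E_1<2<E_0$, reverse the routes.

For assertion 3, apply case 2 of Proposition 5.1 to the route with $j=0$ and $\Lambda(E)$ affine in $\sigma$. The matching lower bound follows from case 2 of Proposition 4.3, on taking the supremum over $h>0$. ∎

*Proof of Theorem 3.2.* Here $W=1$. By the choice of $h$, the strictly increasing solution of (12) that starts at $0$ is a route $\gamma_0$. Its action is
$$A(\gamma_0)=\int_0^1(h+\beta^2K_0)\,d\sigma-\frac h2=\Sigma(E_1)-\frac h2.$$
Propositions 4.3 and 5.1, together with (7), give the stated limit for $n=1$, and for every $n$ when $E_1\le2$. When $E_1>2$, apply Proposition 6.1 and case 2 of Proposition 5.1. ∎

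**Corollary 1.** *Let $n\ge2$. In the setting of either theorem, if the states are separated, then no curve in $S^1$ is a minimizer for large $T$. If $(E_0-2)(E_1-2)<0$, there is moreover $\delta>0$ such that, for large $T$, every admissible curve with $z(T)\le\inf z(T)+\delta/T$ has $\max_tJ\ge\delta$.*

*Proof.* The first statement follows from the strict inequalities in the theorems. If the second failed, there would be a sequence of asymptotically minimizing curves with $\max_tJ\to0$. By case 1 of Proposition 4.3, their normalized costs would have lower limit at least the planar value. This contradicts the same inequalities. ∎

**Remark 1.** For states that are not separated, the theorems show that planar curves are optimal up to $o(1/T)$. They do not show that exact minimizers are planar. When $(E_0-2)(E_1-2)<0$, they give a strict gain but do not determine its size.

## 7. Illustrative Examples

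Take the usual Herglotz term $F(z)=-\kappa z$ with $\kappa>0$, for which $W=(\exp\kappa-1)/\kappa$.

### 7.1. Swinging Up and Going Over the Top

Let the pendulum start at rest at $e$ and end at rest at $-e$. Then $E_1=2$, and in every dimension
$$\lim_{T\to\infty}\mathcal C_n(T)=\frac1{2W}\left(\int_0^1\frac{dm}{\sqrt{\mathbf E(m)/\mathbf K(m)-1+m}}\right)^{2}.$$
So the extra dimensions give no advantage at leading order.

Now require the pendulum to reach $-e$ with a fixed nonzero velocity, however small. Then $E_1>2$, and planar motions are no longer optimal for large $T$. By Corollary 1, an optimal motion must acquire angular momentum about the vertical, of a size bounded below independently of $T$, and then remove it.

### 7.2. Reversing a Rotation

Let $y_0=(x_0,v_0)$ have energy $E>2$, and let $y_1=(x_0,-v_0)$. On the circle the pendulum must slow down to the separatrix, and
$$\mathcal C_1(T)\to\frac{2(\Lambda(E)-\Lambda(2))^2}{W}.$$
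On $S^2$, Lemma 5.4 gives $\mathcal C_2(T)=O(1/T)$. A sideways push of size $O(1/T)$ makes the plane of rotation precess, and after half a turn of the plane the rotation is reversed.

## 8. Conclusions

For planar boundary states and long horizons, the leading term of the optimal cost in $(\mathcal P_n)$ depends on the dimension exactly when the separatrix separates the two states. The same holds for $(\mathcal P_n^\beta)$ when the motion starts at rest at the lowest point. Planar solutions of the generalized Euler–Lagrange equation therefore remain extremals on $S^n$, but in the separated case none of them is a minimizer for large $T$.

Two questions remain open. One is whether exact minimizers are planar when the states are not separated. The other is to find the best route around the critical value $(2,0)$.
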